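# An Exponential–Factorial Dichotomy for the Number of Stepping Costs in Constrained Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effort of a labelling method for constrained shortest paths is governed by the number of stepping costs, that is, of nondominated labels. This work studies how fast that number can grow with the number n of nodes. Networks have no parallel branches. Passing a branch is assumed to preserve the order of labels and never to improve a label.

A dichotomy is proved for costs taken from any partially ordered monoid whose identity is its least element, commutative or not. It is decided by one invariant of the monoid, its breadth. If the breadth is at most r, there are at most (Cr)ⁿ stepping costs, where C is an absolute constant. If the breadth is infinite, some network has at least ⌊(n−1)/2⌋! of them. For d nonnegative additive weights, 2 ≤ d ≤ n, the worst case is Θ(d)ⁿ.

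A single-exponential bound is also proved for a fixed number of resources updated by piecewise polynomial maps of bounded complexity. With travel times, one additive cost, free waiting, and up to n time windows per branch, the worst case is 2^Θ(n log log n).

An exact algorithm is given that stores O(n) labels. Its number of label operations is within a subexponential factor of these upper bounds.

# CHAPTER I

# INTRODUCTION AND PRELIMINARY CONCEPTS

## 1.1 Introduction

A route through a network is seldom judged by length alone. It may have to respect several budgets, meet a timetable, or arrive on time with a given probability. Dynamic programming handles such requirements by keeping, at each node, every label that is not dominated by another.

The thesis [1] calls the points of this trade-off *stepping costs*, and finds them with effort of the order of the square of their number. It notes that a network may contain (n−2)! paths between two nodes, and it measures the number of stepping costs on random networks. It gives no bound on that number in terms of n. One is thus left to ask whether dominance saves anything over path enumeration in the worst case.

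We treat this question for nonlinear, probabilistic and order-dependent costs as well as additive ones. Sections 1.2 and 1.3 state the models and the problem. Section 1.4 reviews earlier work, and Section 1.5 lists the results.

## 1.2 Fundamental Definitions

A *network* is a directed graph with n nodes and at most one branch for each ordered pair of distinct nodes. An undirected branch is treated as two directed ones. Node 1 is the source. A *walk* may repeat nodes, and a *path* may not.

Labels belong to a partially ordered set, and an initial label x₀ is given. Each branch e has a map f_e on labels. We assume throughout that

x ≤ y implies f_e(x) ≤ f_e(y), and x ≤ f_e(x).  (1-2-1)

For a sequence R of branches, f_R denotes the result of applying their maps in order. The *label* of a walk R from the source is f_R(x₀).

**DEFINITION 1.1.** A *stepping cost* at node t is a minimal element among the labels of the 1→t walks.

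**Assertion 1.1** If R′ is a subsequence of R, then f_R′(x) ≤ f_R(x) for every x.

*Proof.* Delete one branch at a time. By (1-2-1), the label just after the deleted branch does not increase, and the remaining maps preserve this inequality. ∎

In particular, removing a loop never increases a label. The stepping costs are therefore the minimal labels of paths.

Two models are considered.

**DEFINITION 1.2.** A *cost algebra* is a monoid M with a partial order such that the identity is the least element, and x ≤ y implies zx ≤ zy and xz ≤ yz. In a network over M, each branch has a weight w(e) in M, the label x₀ is the identity, and f_e(x) = x·w(e).

We write w(R) for the product of the weights along R. Deleting factors from a product never increases it.

**DEFINITION 1.3.** A sequence y₁, …, y_k in M is *independent* if

y_i ≰ y₁ ⋯ y_(i−1) y_(i+1) ⋯ y_k, for every i.  (1-2-2)

The *breadth* of M is the supremum of the lengths of its independent sequences.

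**DEFINITION 1.4.** Let d, B and D be positive integers. A network is *of type* (d, B, D) if the following hold.

1. The labels are points of a subset of ℝᵈ, ordered componentwise, together with a greatest label ∞.
2. For each branch e there are at most B polynomials of degree at most D with this property: wherever their signs (+, 0, −) are fixed, f_e is either identically ∞ or given by d polynomials of degree at most D.

In this model ∞ denotes infeasibility, and walks with label ∞ are disregarded.

The model of [1], with a length and K costs, is the cost algebra of nonnegative vectors in ℝ^(K+1) under addition. Negative lengths without negative loops are included. Let u_i be the distance from the source to a reachable node i, and add u_i − u_j to the length of (i,j). All lengths become nonnegative, and all 1→t path lengths shift equally.

## 1.3 The Problem Statement

The constrained shortest path problem asks for a 1→t path that minimizes an order-preserving function of its label. The constraints are assumed to remain satisfied when the label decreases. If the problem is feasible, an optimum is attained at a stepping cost.

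Our problem is to bound the number of stepping costs in terms of n, with no restriction on the numerical size of the data. We write S_M(n) for the largest number of stepping costs at a node of an n-node network over M.

## 1.4 A Historical Review

Hansen [2] showed that two additive weights can produce exponentially many stepping costs. Martins [3] gave the standard label-setting method for several weights. Müller-Hannemann and Weihe [4] studied restrictions under which the count is small. Bökler et al. [5] showed that the stepping costs of a single target cannot be listed in output-polynomial time unless P = NP.

The closest earlier upper bound known to us is that of Ensor and Lillo [6]. They obtain d^(n−1) when each branch carries only one of d additive weights. Other results bound the expected count under random perturbation [7], or avoid it by approximation [8]. They do not bound the worst-case number of exact labels.

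Ordered algebraic structures for path problems are treated by Carré [9] and Parmentier [10], and general resource maps by Irnich [11]. Halpern and Priess [12] considered networks whose branches are closed during given periods.

Several ideas used below come from elsewhere. Breadth extends the lattice invariant of the same name. The sampling argument in Lemma 2.3 is that of Clarkson [13], in the form given by Gärtner and Welzl [14]. The layer-by-layer count of sign patterns in Lemma 2.4 follows Bartlett, Maiorov and Meir [15]. The jump from exponential to factorial growth resembles the Marcus–Tardos theorem on permutation classes [16], which we do not use.

## 1.5 Contribution of the Research

All results assume (1-2-1) and the absence of parallel branches. The constant C is absolute, and C = 2⁶¹ suffices.

1. **The dichotomy** (Theorem 3.1). If a cost algebra M has breadth at most r, where r ≥ 1, then S_M(n) ≤ (Cr)ⁿ. If its breadth is infinite, then S_M(n) ≥ ⌊(n−1)/2⌋!.
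2. **The order of the base** (Theorem 3.2). For d nonnegative additive weights, 2 ≤ d ≤ n, the worst case is Θ(d)ⁿ. The linear dependence on breadth is therefore best possible.
3. **Nonlinear resources** (Theorem 2.1). A network of type (d, B, D) has at most (Cd⌈ln(3dBD)⌉)ⁿ stepping costs.
4. **Time windows** (Theorem 3.3). With travel times, one additive cost, free waiting, and at most B windows per branch, the worst case is 2^Θ(n log log B), for n ≥ 5 and 16 ≤ B ≤ 2ⁿ.

Chapter II proves the upper bounds and gives the algorithm. Chapter III contains the lower bounds and the applications.

# CHAPTER II

# THE TAUT PATHS

## 2.1 Introduction

There are only 2ⁿ node sets, so the difficulty lies in counting the orders in which one set can be visited.

Suppose a path Q passes quickly from u to v, while another path P visits u much earlier and v much later. If the piece of Q is cheap enough, it can replace the piece of P. We divide the paths into few classes within which most short pieces are cheap enough. Since no replacement may be possible, the members of a class then restrict one another's orders. Repeating this at finer and finer scales locates every node.

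## 2.2 The Combinatorial Theorem

**DEFINITION 2.1.** Let P = (p₁, …, p_h) be a path from the source, and let x_a be its label on reaching p_a. A *shortcut* of P is a walk R from p_a to p_b, where a < b, such that:

- R has fewer than b−a branches, and at most √n branches;
- f_R(x_a) ≤ x_b.

The path P is *taut* if it has no shortcut.

The limit √n is imposed for the sake of the algorithm in Section 2.8.

**Assertion 2.1** Every initial part of a taut path is taut. Every stepping cost is the label of a taut path.

*Proof.* The first statement follows from the definition. For the second, take a walk with the given stepping cost and the fewest branches. Removing a loop or using a shortcut would give a walk with fewer branches and a label that is no larger, hence equal. So the walk is a taut path. ∎

**Theorem 2.1** The number of taut paths, and hence the total number of stepping costs at all nodes, is at most (Cρ)ⁿ in each of the following cases:

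(a) the network is over a cost algebra of breadth at most r, where r is a positive integer, and ρ = r;

(b) the network is of type (d, B, D), and ρ = d⌈ln(3dBD)⌉.

The proof occupies Sections 2.3 through 2.7.

## 2.3 Blocks and Classes

Fix a set of h nodes, and let 𝒯 be the family of taut paths with exactly this node set. There are no parallel branches, so a member of 𝒯 is determined by the positions 1, …, h of its nodes.

For a *level* j ≥ 10, put

q = 2ʲ, ℓ = q², L = L_j = ρq⁵, E = exp(jh/q).  (2-3-1)

Cut the positions, from the left, into *blocks* of L consecutive positions. Cut them also into *segments* of ℓ consecutive positions. The last block and the last segment may be short. Each segment lies in one block, and each block of level j+1 is a union of at most 32 blocks of level j.

Until Section 2.7 we fix j and assume L < h. Blocks and segments are of level j unless stated otherwise. There are then at most 2h/L blocks and at most 2h/ℓ segments. Also ℓ ≤ √n, since ℓ² ≤ L < h.

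**DEFINITION 2.2.** A *j-class* is a family 𝒞 ⊆ 𝒯 together with a set F of *fixed* nodes, such that:

- each fixed node has the same position in all members of 𝒞;
- each other node occurs in at most two blocks of level j, over all members of 𝒞.

The *weight* of the class is ρ^(h−|F|).

A class is *split at price* Π if it is partitioned into classes whose total weight is at most Π times its own. A partition into at most N parts that fixes no new node has price N. Prices of successive splits multiply.

**Lemma 2.1** Suppose that each member of a (j+1)-class selects at most 3h/q unfixed nodes. Group the members by the selected set and the positions of its nodes, and fix those nodes in each group. This is a split at price E²⁶.

*Proof.* An unfixed node has at most 2L_(j+1) = 64ρq⁵ possible positions. Fixing it divides the weight by ρ. Summing over the number m of selected nodes, the price is at most

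Σ_(m ≤ 3h/q) binom(h,m) (64q⁵)ᵐ ≤ (64q⁶)^(3h/q) Σ_m binom(h,m) q^(−m) ≤ (64q⁶)^(3h/q) exp(h/q).

The logarithm of the last expression is (h/q)(1 + 18(j+1) ln 2), which is at most 26jh/q. ∎

## 2.4 The Two-Block Lemma

**DEFINITION 2.3.** A (j+1)-class 𝒞 is *coherent* if, in each member Q, some segments can be declared *good* so that:

1. at most 2h/q nodes of Q lie outside its good segments;
2. if u precedes v in a good segment of Q, and this segment lies in the block W, then no member of 𝒞 has both u before W and v after W.

**Lemma 2.2** A coherent (j+1)-class can be split into j-classes at price E²⁴⁰.

*Proof.* Consider the pairs (v, W) in which v is unfixed and lies in the block W in some member. There are at most 64h such pairs. Say that a member Q *covers* (v, W) if v lies in a good segment of Q inside W.

Choose members called *pivots* as follows. As long as some member covers more than h/q pairs that no earlier pivot covers, make it a pivot. At most 64q pivots are chosen.

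Let P be any member. Consider a good segment of a pivot, lying in a block W, and read its nodes in the pivot's order. Cut this list just in front of the first node that P places before W. If there is no such node, cut at the end. Then:

- a node in front of the cut is not before W in P, by the choice of the cut;
- a node behind the cut is not after W in P. The first such node is before W, and the claim for the others follows from coherence.

Partition the class according to the places of all these cuts. The number of parts is at most

(ℓ+1)^(64q·2h/ℓ) ≤ 5^(128jh/q) ≤ E²⁰⁷.  (2-4-1)

Fix one part. Each pair (v, W) covered by a pivot now carries at least one of two statements, valid for every member of the part: "v is not before W" or "v is not after W." Let W⁻(v) be the last block that carries the first statement. Let W⁺(v) be the first block that carries the second. Either may be undefined.

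Suppose that v lies in W in a member P of the part, and that a pivot covers (v, W). If the pair carries the first statement, then W is no later than W⁻(v), by the choice of W⁻(v). But v is not before W⁻(v) in P, so W = W⁻(v). If the pair carries the second statement, then W = W⁺(v) in the same way.

Call an unfixed node v *exceptional* for P if no pivot covers the pair formed by v and its block in P. At most h/q exceptional nodes lie in good segments of P, because the choice of pivots has stopped. At most 2h/q lie elsewhere.

Fix the exceptional nodes by Lemma 2.1. In each resulting class, every unfixed node v lies in W⁻(v) or W⁺(v), so this is a j-class. The total price is at most E²⁰⁷E²⁶ ≤ E²⁴⁰. ∎

It remains to produce coherent classes. This is the only step that depends on the cost model.

## 2.5 Cost Algebras of Finite Breadth

**Lemma 2.3** In case (a), a (j+1)-class can be split into coherent (j+1)-classes at price E²⁷.

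*Proof.* Consider one member and one block. Let the block have s segments, so that s ≤ rq³. Let y_i be the product of the branch weights inside the i-th segment. For a set I of indices, let y_I be the product of the corresponding y_i in increasing order.

Call i ∈ I *essential* in I if y_i ≰ y_(I∖{i}). Deleting factors does not increase a product, so the essential terms form an independent sequence. Each I therefore has at most r essential indices.

Put k = rq². If s ≤ k, let I contain all indices. Otherwise, count the pairs (I, i) with |I| = k, i ∉ I and y_i ≰ y_I. In each such pair, i is essential in I ∪ {i}. There are thus at most r·binom(s,k+1) pairs. Some I consequently occurs in at most

r·binom(s,k+1)/binom(s,k) = r(s−k)/(k+1) ≤ rq ≤ k  (2-5-1)

of them. Choose such an I.

Call the segments in I *sampled*, and call segment i *good* if y_i ≤ y_I. Sampled segments are good. The sampled segments contain at most kℓ = L/q nodes, and so do the segments that are not good. Over all blocks, each kind contains at most 2h/q nodes.

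Make these choices for every member. Partition the class according to which segments are sampled, at price 2^(2h/ℓ) ≤ E. Then use Lemma 2.1 to fix all unfixed nodes in sampled segments. In each resulting class, all members have identical sampled segments. They therefore have the same product y_I in each block.

To verify coherence, let u precede v in the good segment i of Q, inside W. Let R be the part of Q from u to v. Suppose that a member P has u = p_a before W and v = p_b after W. The part P[a,b] of P between these nodes contains the sampled segments of W in order. Hence

w(R) ≤ y_i ≤ y_I ≤ w(P[a,b]),  (2-5-2)

where y_i refers to Q. Multiplying on the left by x_a gives f_R(x_a) ≤ x_b.

The walk R has fewer than |W| branches, hence fewer than b−a. It also has fewer than ℓ ≤ √n branches. So R is a shortcut of the taut path P, a contradiction. ∎

No factors were interchanged in this proof.

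## 2.6 Piecewise Polynomial Branches

We use the following form of the sign-pattern theorem of Warren and of Pollack and Roy [17, Theorem 6.2.1]. If m ≥ k ≥ 2, then m real polynomials in k variables, of degree at most Δ ≥ 1, take at most (50Δm/k)ᵏ sign vectors in {+, 0, −}ᵐ. By repeating polynomials if necessary, the bound (50Δm)ᵏ holds for every m ≥ 1.

**Lemma 2.4** In case (b), a (j+1)-class can be split into coherent (j+1)-classes at price E⁶⁰.

*Proof.* For a block W, let n_W be the number of nodes that occur in W in some member. Then Σ n_W ≤ 64h. Let ℛ_W be the set of walks on these nodes having from 1 to ℓ−1 branches. Its size is at most N = (1+n_W)^ℓ.

Let y and z be the labels of a member at the first and last positions of W. Define the *trace* of that member on W to be

{R ∈ ℛ_W : f_R(y) ≤ z}.  (2-6-1)

Partition the class according to the traces on all blocks, and declare every segment good.

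We first verify coherence. Let R be the part of a member Q from u to v inside one segment of W. By Assertion 1.1, R belongs to the trace of Q. It therefore belongs to the trace of every member P of the same part. If P has u = p_a before W and v = p_b after W, then the labels of P satisfy

f_R(x_a) ≤ f_R(y) ≤ z ≤ x_b.  (2-6-2)

As in Lemma 2.3, R is a shortcut of P. This is impossible.

We next count the traces on W, by refining a partition of the possible pairs (y, z) in ℝ^(2d). After stage i, the following will hold on each part: for every R ∈ ℛ_W, the result of applying its first i branches to y is either ∞ or a fixed polynomial map of degree at most Dⁱ. A walk with fewer than i branches is applied in full.

To perform stage i, substitute the maps from stage i−1 into the polynomials that describe the i-th branches. Subdivide each part by the signs of the resulting polynomials. There are at most NB of them, each of degree at most Dⁱ.

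After ℓ−1 stages, subdivide once more by the signs of the components of f_R(y) − z, for those R with finite result. This uses at most Nd polynomials. The trace is now constant on each part.

Each of the ℓ stages multiplies the number of parts by at most (50 D^ℓ N(B+d))^(2d). The logarithm of the number of traces on W is therefore at most

2dℓ² ln(50D(B+d)(1+n_W)).  (2-6-3)

The number of blocks lies between h/L and 2h/L, so the average of n_W is at most 64L. By concavity, the sum of (2-6-3) over all blocks is at most

(4hdℓ²/L) ln(50D(B+d)(1+64L)).  (2-6-4)

Write λ = ⌈ln(3dBD)⌉, so that ρ = dλ. The first factor in (2-6-4) equals 4h/(λq). Since D(B+d) ≤ exp(λ) and ρ ≤ exp(2λ), the logarithm is at most 9 + 3λ + 4j ≤ 15λj. Thus (2-6-4) is at most 60jh/q. ∎

## 2.7 Proof of Theorem 2.1

Let J be the least integer j ≥ 10 with L_j ≥ h. There is only one block of level J. Hence 𝒯, with no fixed nodes, is a J-class of weight ρʰ.

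For j = J−1, …, 10, apply Lemma 2.3 or Lemma 2.4 to every current class, and then apply Lemma 2.2. If J = 10, no step is needed. We obtain a partition of 𝒯 into 10-classes of total weight at most

ρʰ exp(300h Σ_(j≥10) j/2ʲ) = ρʰ exp(3300h/512) ≤ (1000ρ)ʰ.  (2-7-1)

A 10-class has at most (2L₁₀)^(h−|F|) members. Since 2L₁₀ = 2⁵¹ρ, this is at most 2^(51h) times its weight. Hence |𝒯| ≤ (1000·2⁵¹ρ)ʰ.

Summing over all node sets gives at most (1 + 1000·2⁵¹ρ)ⁿ ≤ (2⁶¹ρ)ⁿ taut paths. ∎

## 2.8 The Taut Path Algorithm

The classes are needed only in the analysis. The algorithm is a backtracking search, and it need not know ρ.

**Step 1.** Let P consist of node 1, with label x₀. Report P.

**Step 2.** Choose a branch, not yet tried for this P, from the last node of P to a node outside P. If there is none, go to Step 5.

**Step 3.** Compute the label of the extended path. If it is infeasible, return to Step 2.

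**Step 4.** Examine every walk of at most √n branches from a node of P to the new node. If none is a shortcut, replace P by the extended path and report it. Return to Step 2.

**Step 5.** If P consists of node 1, stop. Otherwise remove its last node and return to Step 2.

**Corollary 2.1** In either case of Theorem 2.1, the constrained shortest path problem can be solved exactly with (Cρ)ⁿ·n^O(√n) label operations, while storing O(n) labels. An operation is a comparison, or an evaluation of a branch map, the constraints, or the objective.

*Proof.* A shortcut of an extension of a taut path must end at the new node. By Assertion 2.1, the algorithm therefore reports exactly the taut paths. Each has fewer than n extensions, and each test takes n^O(√n) operations. Keep the best reported 1→t path that satisfies the constraints. ∎

# CHAPTER III

# THE DICHOTOMY AND ITS APPLICATIONS

## 3.1 The Dichotomy Theorem

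**Theorem 3.1** Let M be a cost algebra, and let n ≥ 3.

(a) If M has breadth at most r, where r is a positive integer, then S_M(n) ≤ (Cr)ⁿ.

(b) If M has infinite breadth, then S_M(n) ≥ ⌊(n−1)/2⌋!.

(c) If M has infinite breadth and is commutative, then S_M(n) equals the number of all paths between two nodes of the complete network on n nodes.

In particular, S_M(n) is bounded by an exponential function of n if and only if M has finite breadth.

The following network is used here and in Section 3.4.

**DEFINITION 3.1.** The network G_k has nodes a₀, …, a_k and m₁, …, m_k, with source a₀ and target a_k. For all i, j in {1, …, k}, it has a branch (a_(i−1), m_j) in *layer* 2i−1 and a branch (m_j, a_i) in *layer* 2i. Each permutation (j₁, …, j_k) defines a *regular* path

a₀, m_(j₁), a₁, m_(j₂), …, m_(j_k), a_k.

*Proof of Theorem 3.1.* Part (a) is contained in Theorem 2.1.

For (b), take G_k with k = ⌊(n−1)/2⌋, adding an isolated node if needed. List its branches in order of layers. Assign to them, in this order, the terms of an independent sequence of length 2k².

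Let P be a regular path, and let Q be any other source-to-target path. Then Q has a branch e that is not in P. The branches of P occur in the order of the list. So w(P) is at most the product of all terms other than w(e).

If w(Q) ≤ w(P), then w(e) ≤ w(Q) would also be at most this product, contrary to (1-2-2). Hence w(Q) ≰ w(P). The k! regular paths therefore give distinct stepping costs.

For (c), assign the terms of an independent sequence to the branches of the complete network. The order of factors is now immaterial, so the same argument applies to every path P. ∎

## 3.2 Networks With Several Cost Weights

**Lemma 3.1** A cost algebra M has breadth at most d in each of the following cases.

(a) There are real functions φ₁, …, φ_d on M such that x ≤ y exactly when φ_k(x) ≤ φ_k(y) for every k.

(b) M is a pointed convex cone in ℝᵈ under addition, and x ≤ y means y − x ∈ M.

*Proof.* (a) Let y_i be a term of an independent sequence. Some φ_k is larger at y_i than at the product of the other terms. It is then larger at y_i than at each other term. One function cannot serve two indices in this way.

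(b) Any d+1 vectors satisfy a nontrivial relation Σ α_j y_j = 0. Scale it so that α_i = 1 for some i and |α_j| ≤ 1 for every j. Then

Σ_(j≠i) y_j − y_i = Σ_(j≠i) (1+α_j) y_j ∈ M.

So the sequence is not independent. ∎

Part (a) allows any rule of combination that satisfies Definition 1.2. It covers mixtures of sums and bottlenecks. It also covers noncommutative costs, such as products of k×k matrices that are entrywise at least the identity matrix, with d = k². Part (b) covers any number of nonnegative additive costs whose branch vectors span a space of dimension d.

**Theorem 3.2** Let n ≥ 3 and 2 ≤ d ≤ n. For the algebra M of d nonnegative additive weights,

(d/12)^(n−2) ≤ S_M(n) ≤ (Cd)ⁿ.  (3-2-1)

*Proof.* The upper bound follows from Lemma 3.1 and Theorem 3.1.

For the lower bound, put b = ⌊d/2⌋. Divide the nodes 2, …, n−1 into groups V₁, …, V_m of size b, except that the last has size b′ with 1 ≤ b′ ≤ b. Put V₀ = {1} and V_(m+1) = {n}. Include the branch (v, u) whenever u ≠ v lies in the group of v or in the next group.

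Arrange 2b of the weights in b pairs, and assign different pairs to the nodes of each group. For v in V_i, give the branch (v, u) the values

(n+1)^(m−i)·(u, n+1−u)

in the pair of v, and zero elsewhere. Each weight of a path is then a number in base n+1 with one digit for each of V₀, …, V_m. Earlier groups give the more significant digits.

Let two different 1→n paths first part at v, going to u and u′. Neither can return to an earlier group, so their earlier digits agree. In the pair of v, their next digits are (u, n+1−u) and (u′, n+1−u′). Their labels are therefore incomparable. Every path thus gives its own stepping cost.

We use i! ≥ (i/e)ⁱ, (b′/b)^b′ ≥ exp(−b/e), b ≤ n−2 and b ≥ d/3. The number of paths is at least

∏ |V_i|! ≥ (b/e)^(n−2) exp(−b/e) ≥ (b/4)^(n−2) ≥ (d/12)^(n−2). ∎

## 3.3 Networks With Probabilistic Branch Costs

Let the branch costs be independent nonnegative random variables. Order distributions stochastically: X ≤ Y if Pr(X > c) ≤ Pr(Y > c) for every c. Under convolution they form a commutative cost algebra. Both sides of the dichotomy occur here.

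**Corollary 3.1**

(a) Suppose the costs are integer valued, and only thresholds c = 0, …, T are compared. With an additional nonnegative additive length, there are at most (C(T+2))ⁿ stepping costs, whatever the distributions and lengths.

(b) If all thresholds are compared, every 1→n path of the complete network can have its own stepping cost, even when each branch cost takes only two values.

*Proof.* For (a), truncate all costs and their sums at T+1. The order is then given by the length and T+1 tail probabilities. Apply Lemma 3.1(a) and Theorem 3.1.

For (b), let X_i equal 2ⁱ with probability 2^(−i), and zero otherwise, for i = 1, …, N. The variables with index below i have a sum less than 2ⁱ. Hence

Pr(Σ_(j≠i) X_j ≥ 2ⁱ) ≤ Σ_(i<j≤N) 2^(−j) < Pr(X_i ≥ 2ⁱ).

These distributions form an independent sequence in the sense of Definition 1.3. The proof of Theorem 3.1(c) applies. ∎

## 3.4 Networks With Time Windows

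Let each branch have a nonnegative travel time, a nonnegative cost, and at most B closed intervals, its *windows*, during which it may be entered. Waiting at nodes is free.

A label is a pair (time, cost), initially (0, 0). The map of a branch waits until the earliest permitted entry, then adds the travel time and the cost. It gives ∞ if no window remains. These maps satisfy (1-2-1).

**Theorem 3.3** For n ≥ 5 and 16 ≤ B ≤ 2ⁿ, the largest number of stepping costs at a node of such a network is 2^Θ(n log log B).

*Proof.* The network is of type (2, 2B, 1). Theorem 2.1(b) gives the upper bound.

For the lower bound, let k be the largest integer with k! ≤ B and 2k+1 ≤ n. Join m = ⌊(n−1)/(2k)⌋ copies of G_k in series, identifying the target of each copy with the source of the next. We shall obtain (k!)ᵐ stepping costs.

Put β = k+1. For a sequence σ = (j₁, …, j_i) of distinct members of {1, …, k}, define

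T(σ) = Σ_(l≤i) j_l β^(k−l), H(σ) = Σ_(l≤i) (β−j_l) β^(k−l).  (3-4-1)

Both numbers are less than βᵏ. The sum T + H has the same value Z for all permutations of {1, …, k}.

Say that σ *belongs* to a_i if it has length i, and to m_j if it ends in j. If two different sequences belong to one node, neither is an initial part of the other. Comparing their first differing digits shows that their values of T differ, and that

T(σ′) > T(σ) implies H(σ′) ≤ H(σ) − 1.  (3-4-2)

In copy g, for g = 0, …, m−1, use the unit U = β^(gk) and the intervals

I(σ) = [T(σ)U, (T(σ)+1)U − 1].

The branches of this copy are specified as follows.

- The branch (a_(i−1), m_j) has travel time jβ^(k−i)U and cost (β−j)β^(k−i)U. Its windows are the I(σ) with σ of length i−1 and not containing j.
- The branch (m_j, a_i) has zero travel time and zero cost. Its windows are the I(σ) with σ of length i and ending in j.

Each branch has at most k! ≤ B windows.

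Consider a feasible walk that enters this copy at a time τ₀ in [0, U−1]. Let τ be the current time, and let c be the cost incurred in this copy. We claim that at each node reached there is a sequence σ belonging to that node such that

τ ∈ I(σ), c ≥ H(σ)U, τ + c ≥ τ₀ + (T(σ)+H(σ))U.  (3-4-3)

This holds at a₀ with the empty sequence. Suppose it holds on arrival at a node. The walk leaves at a time τ′ in a window I(σ′), where σ′ belongs to the same node.

If σ′ = σ, then (3-4-3) still holds at departure. Otherwise T(σ′) > T(σ), and (3-4-2) gives

c ≥ H(σ′)U + U > H(σ′)U + τ₀.

Since τ′ ≥ T(σ′)U, condition (3-4-3) holds at departure with σ′.

A branch into m_j now appends j to the sequence, and increases time and cost by exactly the resulting changes in TU and HU. A branch into a_i changes none of these quantities. The claim follows.

At a_k the sequence is a permutation. So the walk leaves the copy by time βᵏU − 1, as the next copy requires. Its time plus cost has increased by at least ZU. Every feasible walk through all copies therefore has time plus cost at least Z Σ_g β^(gk).

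A walk that takes a regular path in every copy never waits, and it attains this lower bound. Its label is thus minimal. Its arrival time is Σ_g T(σ_g)β^(gk), which determines the permutations σ_g used. We obtain (k!)ᵐ different stepping costs.

Finally, k ≥ 2. By maximality, either (k+1)! > B or 2k+3 > n ≥ log₂B. In both cases log₂B ≤ (k+1)². Since k! ≥ k^(k/2) and m ≥ (n−1)/(4k),

(k!)ᵐ ≥ k^((n−1)/8) = 2^Ω(n log log B). ∎

## 3.5 Observations

With B = n, Theorem 3.3 gives a rate strictly between exponential and factorial. This agrees with the dichotomy, since the maps with at most B windows are not closed under composition.

Finite breadth gives only an upper bound. A particular algebra, such as a finite one, may have far fewer stepping costs than (Cr)ⁿ.

The constant C obtained here is much too large for numerical use. The results determine orders of growth, and they leave open the exact exponential base for one length and one cost.
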